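# Random Generation of Contingency Tables with Long and Short Sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a hierarchical log-linear model in which some variables (short) have a fixed number of levels and the others (long) have arbitrarily many. We give a separation condition on the model that governs the complexity of exact conditional inference. Under this condition, the existence of a table with given margins can be decided, and the conditional multinomial distribution can be sampled with error $\varepsilon$, in time polynomial in the number of cells, $\ln N$ and $\ln(1/\varepsilon)$, where $N$ is the table sum. If the condition fails and each short variable has at least three levels, then existence is NP-complete, and polynomial time sampling implies NP = RP even when an observed table is supplied. For exact computation of the normalizing constant with unary margins, the same condition separates polynomial time from #P-hardness, with binary variables allowed.

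## 1 Introduction

This paper asks which families of multiway contingency tables admit efficient exact conditional inference. A family is specified by the margins that are held fixed and by the sides of the table that may grow. We call it *screened* if it satisfies the separation condition of Section 2, which can be checked on the list of margins. We prove the following for every fixed family.

| Problem | Screened | Not screened |
|---|---|---|
| Existence of a table | polynomial time | NP-complete, if all short sides are at least 3 |
| Approximate conditional multinomial sampling | polynomial time | not in polynomial time unless NP = RP, if all short sides are at least 3 |
| Exact normalizing constant, unary margins | polynomial time | #P-hard |

In the first two lines, the algorithms accept margins written in binary, and the hardness results hold for margins written in unary. The degrees of the polynomials depend on the family.

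An exact test compares an observed table with the other tables having the same margins, weighted by the conditional multinomial distribution. One may sum over these tables, as in the network algorithm of Mehta and Patel [19], or sample from them. Decomposable models can be sampled directly (see [16]). The Markov chains of Diaconis and Sturmfels [6] and the direct sampler of Mano and Takayama [17] apply to general models, but carry no general polynomial time guarantee. Matsui, Matsui and Ono [18] found a non-decomposable family with such a guarantee. They gave rapidly mixing chains for $2\times\dots\times2\times J$ tables and contrasted this family with the intractable three-dimensional case. Our aim is to locate the boundary between the two.

Several parts of the boundary are known for existence and counting. Irving and Jerrum [14] proved that existence is NP-complete for three-way tables with given two-way margins. De Loera and Onn [4] classified that model by the sizes of its sides: existence is NP-complete for $3\times I\times J$ tables, and counting is #P-complete for $2\times I\times J$ tables. With one long side, existence is decided by $n$-fold integer programming [3]. When all sides are long, Atserias and Kolaitis [1] showed that existence is polynomial for decomposable models and NP-complete otherwise. This is the closest earlier classification. On the algebraic side, Markov bases are finite up to symmetry when there is one long variable [13], or when no margin contains two long variables [12]. These finiteness theorems give no bound on sampling time. For the uniform distribution, recent preprints give a polynomial time sampler for all two-way tables [22] and an approximate counting scheme for cell-bounded two-way tables [23], which are equivalent to $2\times I\times J$ tables.

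Our classification allows any set of margins and any mixture of long and short sides. The sampler covers, for instance, $3\times3\times K$ tables, the families of [12, 13, 18], and models with nested long variables. On the hardness side, the main difficulty is that three levels must suffice however complicated the model is.

Section 2 states the condition and the tools that we quote. Section 3 constructs the sampler, and Section 4 proves the hardness results.

## 2 Notations and Definitions

A *complex* $\Delta$ on a finite set $V$ is a non-empty family of subsets of $V$, called *faces*, that is closed under taking subsets. Maximal faces are *facets*. The faces contained in $V'\subseteq V$ form the complex $\Delta|V'$. The graph $G(\Delta)$ has vertex set $V$, and its edges are the two-element faces. A set *separates* $A$ from $B$ if it meets every path from $A$ to $B$, including paths with one vertex. We abbreviate $(X\setminus\{p\})\cup\{q\}$ to $X-p+q$, and $[\,\cdot\,]$ denotes an indicator.

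A *model* consists of a complex $\Delta$ on $V$ containing all singletons, a set $U\subseteq V$ of *long* variables, and a number of levels $d_v\ge2$ for each *short* variable $v\in V\setminus U$. The model is fixed throughout, and implicit constants may depend on it.

An instance specifies $d_u$ for each $u\in U$, and a margin for each face. The *cells* are the elements of $\prod_{v\in V}\{0,\dots,d_v-1\}$, and $n$ is their number. A *table* $x$ is a non-negative integer vector indexed by the cells. Its margin on $F$ is $x_F$, and $x!$ is the product of the factorials of its entries. We assume that the given margins agree on common subfaces, since otherwise there is no table. Let $\mathcal T$ be the set of tables with these margins, and let $N$ be the table sum. The *conditional multinomial distribution* on $\mathcal T$ is
$$\psi(x)=\frac1{\rho(\mathcal T)\,x!},\qquad \rho(\mathcal T)=\sum_{x\in\mathcal T}\frac1{x!}.$$

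**Definition.** The model is *screened* if, for any two adjacent long variables $u,v$ and any faces $A\ni u$ and $B\ni v$, some face containing both $u$ and $v$ separates $A$ from $B$ in $G(\Delta)$.

It is enough to test facets. Here are some examples.

* A model with no two adjacent long variables is screened.
* A decomposable model is screened for every $U$. As the separating face, take the median in a junction tree of the facets $A$, $B$ and a facet containing $\{u,v\}$.
* A model whose facets are the edges of a cycle is screened exactly when no two long variables are adjacent.

**Gluing formula.** Let $V=V_1\cup V_2$ and $S=V_1\cap V_2$. Let $x^1,x^2$ be tables on $V_1,V_2$ with the same margin $x_S$. A table with margins $x^1,x^2$ consists of one two-way table for each cell of $S$. The classical identity for two-way tables therefore gives
$$\sum_{x:\ x_{V_1}=x^1,\ x_{V_2}=x^2}\frac1{x!}=\frac{x_S!}{x^1!\,x^2!}.\tag{1}$$
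Such an $x$ can be drawn with probability proportional to $1/x!$, entry by entry, from univariate hypergeometric distributions. Each draw takes $O(1)$ expected rejection trials [5].

**Integer programs of bounded treedepth.** A matrix has *dual treedepth* at most $t$ if its rows can be arranged in a rooted forest of height $t$ so that, whenever two rows are non-zero in a common column, one is an ancestor of the other. The *Graver elements* of an integer matrix $\Gamma$ are the non-zero integer kernel vectors that are not sums of two non-zero sign-compatible integer kernel vectors.

**Treedepth theorem** (Knop, Pilipczuk and Wrochna [15]). *Let $\Gamma$ have entries in $\{0,\pm1\}$ and dual treedepth at most $t$. Every Graver element has $\ell_1$-norm at most $\gamma=3^{2^t-1}$. For fixed $t$, integer programs with constraints $\Gamma y=b$ and lower and upper bounds on $y$ are solvable in polynomial time.*

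If $\Gamma$ has $M$ columns, each real kernel vector is a non-negative combination of at most $M$ Graver elements sign-compatible with it. Each integer kernel vector is a sum of Graver elements sign-compatible with it (see [21]). Discarding the terms that vanish on a given set $C$ of coordinates gives the following.

**Lifting property.** *For each $\delta\in\ker\Gamma$ there is $\delta'\in\ker\Gamma$ that agrees with $\delta$ on $C$ and has $\|\delta'\|_1\le\gamma\sum_{c\in C}|\delta_c|$. If $\delta$ is integral, $\delta'$ can be taken integral.*

Sampling error is measured in total variation distance. We describe the sampler with real arithmetic. All logarithms of weights that occur have polynomially many digits before the point. Evaluating logarithms, log-factorials and Gaussian variates to polynomially many bits therefore adds an error of at most $\varepsilon$.

## 3 Random Generation for Screened Models

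We call $\Delta$ *reducible* if $V=V_1\cup V_2$ for proper subsets $V_1,V_2$ such that $V_1\cap V_2$ is a face and each face lies in $V_1$ or in $V_2$.

**Lemma 1** *The restriction of a screened model to a subset of its variables is screened. In an irreducible screened model, the sets of facets containing two adjacent long variables are comparable under inclusion.*

**Proof.** For the first claim, intersect the separating face with the subset. For the second, suppose that a facet $A$ contains $u$ but not $v$, and a facet $B$ contains $v$ but not $u$. Let $F\supseteq\{u,v\}$ be a face separating them. By maximality, neither $A$ nor $B$ lies in $F$. Hence $G(\Delta)-F$ is disconnected and $\Delta$ is reducible. □

The same nesting condition defines the hierarchical queries of database theory [2].

In the reducible case, $x_S$ is prescribed. By (1), the margins $x_{V_1}$ and $x_{V_2}$ are then independent under $\psi$, with the conditional multinomial distributions of the two restricted models. Existence, sampling and the computation of $\rho(\mathcal T)$ all reduce to those two models. So we assume from now on that the model is irreducible and screened.

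**The reduced table.** Order $U$ by decreasing number of facets containing the variable, breaking ties arbitrarily. Call $u$ an *ancestor* of $v$ if they are adjacent and $u$ comes first. By Lemma 1, a facet containing $v$ contains all ancestors of $v$. Thus the relation defines a forest, and the long variables of a facet form a path starting at a root, possibly empty. Add a common root $0$, and let $p(u)$ be the parent of $u$. Put $V_0=V\setminus U$ and $V_u=V_{p(u)}+u$.

The *reduced table* $y$ is the list of margins $x_{V_u}$ for $u\in U+0$. It has $M=O(n)$ coordinates $y_c$. It satisfies a system $\Gamma y=b$ with coefficients in $\{0,\pm1\}$, which expresses two requirements:

* $x_{V_{p(u)}}$ is a margin of $x_{V_u}$;
* the margin on each facet, computed from the $V_u$ with the same long variables, has its prescribed value.

Let $\Pi$ be the polytope of non-negative real solutions, and let $\mathcal Y$ be its set of integer points. Adding the long variables one at a time and using (1), we find that the tables with reduced table $y\in\mathcal Y$ have total weight
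$$w(y)=\prod_c(y_c!)^{-e_c}.\tag{2}$$
Here $e_c$ is one minus the number of children of $u$ when $c$ is a coordinate of $x_{V_u}$. Note that $\sum_ce_cy_c=N$. The same gluing steps generate $x$ from $y$. It remains to sample $y\in\mathcal Y$ with probability proportional to $w(y)$.

The level assignments to the sets $V_u\cap U$ form a rooted tree of bounded height. Each node carries $O(1)$ coordinates and $O(1)$ equations, and its equations involve only its own coordinates and those of its children. Hence $\Gamma$ has bounded dual treedepth, and $\gamma=O(1)$. We order the coordinates by a preorder traversal of this tree. An equation with coordinates on both sides of a cut in this order belongs to a node on one root path. Therefore
$$\text{at most }D=O(1)\text{ equations cross any cut.}\tag{3}$$

Some exponents $e_c$ may be negative, so the factors in (2) need not be log-concave. We first show that $w$ is nevertheless concentrated. Put
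$$f(y)=\sum_ce_cy_c\ln y_c,\qquad \kappa=\frac1{|U|+1},\qquad \lambda=\lceil M+\ln(N+2)+\ln(1/\varepsilon)\rceil.$$
Let $y\in\Pi$, and let $\delta\in\ker\Gamma$ vanish wherever $y$ does. Let $\alpha_u$ be the sum of $\delta_c^2/y_c$ over the coordinates of $x_{V_u}$, with $0/0=0$. The Cauchy–Schwarz inequality gives $\alpha_u\ge\alpha_{p(u)}$. Hence
$$\sum_ce_c\frac{\delta_c^2}{y_c}=\alpha_0+\sum_{u\in U}(\alpha_u-\alpha_{p(u)})\ \ge\ \max_u\alpha_u\ \ge\ \kappa\sum_c\frac{\delta_c^2}{y_c}.\tag{4}$$

**Lemma 2** *Suppose $\mathcal Y\ne\emptyset$. In polynomial time we can find $y^0\in\mathcal Y$ with $f(y^0)\le\min_\Pi f+O(\lambda^3)$. Let $r=C_1\lambda^2$ for a sufficiently large constant $C_1$. If $y$ is drawn with probability proportional to $w$, then with probability at least $1-\varepsilon$,*
$$|y_c-y^0_c|\le r^2+r\sqrt{y_c^0}\quad\text{for all }c.$$

**Proof.** By (4), $f$ is convex on $\Pi$. The ellipsoid method [11] finds a rational $y^*\in\Pi$ with $f(y^*)\le\min f+1$. For any $y\in\mathcal Y$, write $y-y^*=\sum_ka_kg_k$ with $a_k\ge0$ and at most $M$ sign-compatible Graver elements $g_k$. Then $y-\sum_k\lfloor a_k\rfloor g_k$ lies in $\mathcal Y$ and is within $\gamma M$ of $y^*$ in each coordinate. The treedepth theorem finds a point $y^0$ with these two properties. It satisfies $f(y^0)-f(y^*)=O(M^2\ln(N+2))$.

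Applying (4) along the segment from $y^0$ to $y$ gives
$$f(y)+f(y^0)-2f\Big(\frac{y+y^0}2\Big)\ge\frac\kappa4\,\Theta(y),\qquad\Theta(y)=\sum_c\frac{(y_c-y_c^0)^2}{\max(y_c,y_c^0)}.$$
Stirling's formula gives $\ln w(y)=N-f(y)+O(\lambda^2)$. It follows that
$$w(y)/w(y^0)\le\exp\big(O(\lambda^3)-\kappa\Theta(y)/4\big).$$
Since $|\mathcal Y|\le e^{\lambda^2}$, we have $\Theta(y)\le r^2$ with probability at least $1-\varepsilon$. This inequality implies the stated bounds. □

**Small and large coordinates.** Let $\tau=C_2\lambda^{20}$. The large constant $C_2$ is chosen last, and constants in $O(\cdot)$ do not depend on it. Call $c$ *small* if $y_c^0\le\tau$ and *large* otherwise. We write $y=y^0+\delta$ and define
$$\|\delta\|^2=\sum_{c\text{ large}}\frac{\delta_c^2}{y_c^0},\qquad Q(\delta,\delta')=\sum_{c\text{ large}}e_c\frac{\delta_c\delta'_c}{y^0_c},\qquad \ell(\delta)=\sum_{c\text{ large}}e_c\delta_c\ln y_c^0,$$
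and $E(\delta)=\ell(\delta)+Q(\delta,\delta)/2$. Always $|Q(\delta,\delta')|=O(\|\delta\|\,\|\delta'\|)$.

Let $\mathcal K$ be the space of real kernel vectors whose small coordinates vanish. For $\delta\in\mathcal K$,
$$Q(\delta,\delta)\ge\kappa\|\delta\|^2,\qquad|\ell(\delta)|=O(\lambda^3)\|\delta\|.\tag{5}$$
The first bound is (4). For the second, take $\|\delta\|=1$. Then $y^0\pm\delta\in\Pi$ and $\sum_ce_c\delta_c=0$. Hence $f(y^0\pm\delta)-f(y^0)=\pm\ell(\delta)+O(1)$, and both differences are at least $-O(\lambda^3)$ by Lemma 2.

Let $\Sigma$ and $\Lambda$ be the projections of the real kernel and the integer kernel onto the small coordinates. A *lift* of $s\in\Sigma$ is a kernel vector projecting to $s$. Put $\beta=2r\sqrt\tau$ and
$$\mathcal B=\{s\in\Lambda:\ |s_c|\le\beta,\ y_c^0+s_c\ge0\text{ for all small }c\},\qquad a(s)=\prod_{c\text{ small}}\big((y_c^0+s_c)!\big)^{-e_c}.$$
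The lifts of $s$ form a translate of $\mathcal K$. By (5), $E$ has a unique minimizer $m(s)$ on this translate. Put $q(s)=E(m(s))$. Each $s\in\mathcal B$ has a lift with $\|\cdot\|\le\gamma M\beta/\sqrt\tau=O(\lambda^3)$, so (5) gives
$$\|m(s)\|=O(\lambda^3)\qquad(s\in\mathcal B).\tag{6}$$

The next lemma samples the small coordinates after the large ones have been integrated out. It merges nearly equivalent states of a dynamic program, an idea used for knapsack counting in [10].

**Lemma 3** *In time polynomial in $\lambda$, we can draw $s\in\mathcal B$ with probability proportional to $a(s)e^{-\tilde q(s)}$, where $\tilde q$ is computable in polynomial time and $|\tilde q-q|\le1$ on $\mathcal B$.*

**Proof.** Number the small coordinates $1,\dots,k$ in our order. The function $q$ is a quadratic polynomial on $\Sigma$. Its quadratic part is $H(s,s)/2$, where $H(s,s')=Q(\delta,\delta')$, $\delta$ is the lift of $s$ that is $Q$-orthogonal to $\mathcal K$, and $\delta'$ is any lift of $s'$. The lifting property and (5) give $|H(s,s')|=O(\|s\|_1\|s'\|_1)$.

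*(i) A rank bound.* Cut the order after the $t$th small coordinate. Let $\Sigma_t^-,\Sigma_t^+$ consist of the vectors of $\Sigma$ supported before and after the cut. Define $\mathcal V^-,\mathcal V^+\subseteq\ker\Gamma$ in the same way. We claim that $H$ has rank at most $3D$ on $\Sigma_t^-\times\Sigma_t^+$.

By (3), the space $\mathcal V^-\oplus\mathcal V^+$ is cut out of $\ker\Gamma$ by the vanishing of at most $D$ partial sums. So the elements of $\Sigma_t^\pm$ with a lift in $\mathcal V^\pm$ form a subspace of codimension at most $D$. Likewise, $(\mathcal K\cap\mathcal V^-)\oplus(\mathcal K\cap\mathcal V^+)$ has codimension at most $D$ in $\mathcal K$.

If $s$ has a lift in $\mathcal V^-$, choose the one that is $Q$-orthogonal to $\mathcal K\cap\mathcal V^-$. It depends linearly on $s$, and it is $Q$-orthogonal to $\mathcal V^+$ because $Q$ is diagonal. After at most $D$ further linear conditions on $s$, it is $Q$-orthogonal to $\mathcal K$. Then $H(s,s')=0$ for every $s'$ with a lift in $\mathcal V^+$. This proves the claim.

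*(ii) Close prefixes.* A *prefix* of length $t$ is a vector $p\in\mathbb Z^t$ that obeys the coordinate bounds of $\mathcal B$ and extends to a vector of $\Lambda$. Let $\hat p$ be its extension in $\Sigma$ of least Euclidean norm, so that $\|\hat p\|_2\le\gamma M\beta$. Put $\eta=1/(2\gamma M^2\beta)$. Call prefixes $p,p'$ *close* if $d=(p-p',0)$ lies in $\Lambda$ and
$$|H(d,s')|\le\eta\|s'\|_2\quad\text{for all }s'\in\Sigma_t^+.$$
Both notions can be tested by Hermite normal forms and linear algebra.

Any set of pairwise non-close prefixes has polynomial size. Indeed, each prefix extends to an integer kernel vector of $\ell_1$-norm at most $\gamma M\beta$. If two such vectors have the same partial sums in the crossing equations, then $(p-p',0)\in\Lambda$. So there are at most $(2\gamma M\beta+1)^D$ classes modulo $\Lambda$. Within a class containing $p_*$, the functionals $H((p-p_*,0),\cdot)$ on $\Sigma_t^+$ have norm $O(M^2\beta)$ and lie in a space of dimension at most $3D$. They are more than $\eta$ apart, so a volume argument bounds their number by $O(M^2\beta/\eta)^{3D}$.

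*(iii) The dynamic program.* Let $\mathcal L_0$ contain only the empty prefix. Among the prefixes $(p,j)$ with $p\in\mathcal L_{t-1}$, choose greedily a maximal pairwise non-close set $\mathcal L_t$. For each such $(p,j)$, choose a close $p'\in\mathcal L_t$. Draw an arc from $p$ to $p'$ with label $j$ and cost $q(\hat p'+d)-q(\hat p')$, where $d=((p,j)-p',0)$.

Consider a path $p_0,\dots,p_k$ with labels $s_1,\dots,s_k$. By induction, $((s_1,\dots,s_t)-p_t,0)\in\Lambda$ for each $t$. Therefore the label sequences of these paths are exactly the elements of $\mathcal B$, each occurring once. Define $\tilde q(s)$ as the cost of the path plus $q(p_k)$.

Put $s^t=(p_t,s_{t+1},\dots,s_k)$. Then $s^0=s$, $s^k=p_k$ and $s^{t-1}=s^t+d_t$, where $d_t$ belongs to the $t$th arc. The cost of this arc differs from $q(s^{t-1})-q(s^t)$ by
$$|H(d_t,s^t-\hat p_t)|\le2\gamma M\beta\eta=1/M.$$
Summing over $t$ gives $|\tilde q(s)-q(s)|\le1$. Finally, $a(s)e^{-\tilde q(s)}$ is a product along a path in a layered graph of polynomial size, so dynamic programming samples it. □

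Fix a basis of the lattice $\mathcal K\cap\mathbb Z^M$ whose vectors have Euclidean length at most $\gamma\sqrt M$. To compute one, find circuits spanning $\mathcal K$ by Gaussian elimination. They are Graver elements, and [20, Lemma 7.1] converts them into a basis while increasing the maximum length by a factor of at most $\sqrt M$.

Let $r_1$ be a sufficiently large constant multiple of $\lambda^3$, independent of $C_2$. Let $\Omega$ be the set of integer lifts $\delta$ of elements of $\mathcal B$ with $\|\delta\|\le r_1$. Since $r_1\le\sqrt\tau/2$, we have $y^0+\Omega\subseteq\mathcal Y$. By Lemma 2, this set has probability at least $1-\varepsilon$.

**Algorithm $\mathcal G$**

1. Draw $s$ by Lemma 3.
2. Draw a real lift $\zeta$ of $s$ from the Gaussian density proportional to $e^{-E(\zeta)}$.
3. Compute an integer lift of $s$. Express its difference from $\zeta$ in the lattice basis and round the coefficients. This rounds $\zeta$ to an integer lift $\delta$.
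4. If $\delta\notin\Omega$, reject. Otherwise define $\theta$ by
$$w(y^0+\delta)=a(s)\,e^{-E(\zeta)+\theta}\prod_{c\text{ large}}(y_c^0!)^{-e_c},$$
and accept $y^0+\delta$ with probability $\exp(\theta+\tilde q(s)-q(s)-2)$.

Rounding a continuous sample to a table goes back to Dyer, Kannan and Mount [8]. Here it is applied only to the large coordinates.

**Theorem 1** *Fix a screened model.*

*(a) Whether $\mathcal T\neq\emptyset$ can be decided in time polynomial in $n$ and $\ln(N+2)$.*

*(b) If $\mathcal T\ne\emptyset$, a table can be generated within distance $\varepsilon$ of $\psi$ in time polynomial in $n$, $\ln(N+2)$ and $\ln(1/\varepsilon)$.*

*(c) The constant $\rho(\mathcal T)$ can be computed exactly in time polynomial in $n$ and $N$.*

**Proof.** Part (a) is the treedepth theorem applied to $\Gamma y=b$. For (c), sum (2) by dynamic programming along our order. The state is the list of partial sums of the crossing equations, and by (3) it takes polynomially many values.

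For (b), we first bound $\theta$. For $|j|\le y/2$,
$$\ln\frac{(y+j)!}{y!}=j\ln y+\frac{j^2}{2y}+O\Big(\frac{|j|}y+\frac{|j|^3}{y^2}\Big).$$
For $\delta\in\Omega$, these errors total $O(Mr_1^3/\sqrt\tau)=O(\lambda^{10}/\sqrt\tau)$ over the large coordinates. Also $\zeta-\delta\in\mathcal K$ and $\|\zeta-\delta\|=O(\lambda^2/\sqrt\tau)$, so (5) gives $|E(\zeta)-E(\delta)|=O(\lambda^5/\sqrt\tau)$. Thus $|\theta|\le1$ when $C_2$ is large, and the acceptance probability in Step 4 lies in $[e^{-4},1]$.

The density of $(s,\zeta)$ is proportional to $a(s)e^{-\tilde q(s)+q(s)-E(\zeta)}$. After acceptance, it is proportional to $w(y^0+\delta)[\delta\in\Omega]$. All rounding cells have the same volume. Hence an accepted point has the desired distribution conditioned on $y^0+\Omega$.

By (5), the expectation of $\|\zeta-m(s)\|^2$ is at most $M/\kappa$. With (6), this shows that $\delta\in\Omega$ with probability at least $1/2$. So $O(\ln(1/\varepsilon))$ trials produce an accepted point with probability at least $1-\varepsilon$; if none does, we use $y^0$. We extend the result to a table by gluing. The total error is $O(\varepsilon)$, and rescaling $\varepsilon$ finishes the proof. □

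## 4 Intractability of Models That Are Not Screened

Let $u,v,A,B$ violate the definition of a screened model. Put $W=V\setminus\{u,v\}$ and define four complexes on $W$:
$$K=\Delta|W,\quad L_u=\{F:F+u\in\Delta\},\quad L_v=\{F:F+v\in\Delta\},\quad L=\{F:F+u+v\in\Delta\}.$$
We view a table as a matrix of *blocks*. Its rows are the levels of $u$, its columns are the levels of $v$, and each block is a table on $W$. The prescribed data are the $L$-margins of each block, the $L_u$-margins of each row sum, the $L_v$-margins of each column sum, and the $K$-margins of the total.

We shall construct a statistic of a block that is seen by both its row and its column, but is not determined by its own $L$-margins. The idea resembles secret transmission through a network that no adversary can cut [7]. Here each vertex may hold only one bit.

**Wires.** In Lemmas 4–6, $L\subseteq K$ are arbitrary complexes on a set $W$, the complex $K$ contains all singletons, and paths are taken in $G(K)$. Let $\mathcal P(K)$ be the span of the functions of $z\in\{0,1\}^W$ that depend on a single face of $K$. A real vector on $\{0,1\}^W$ is *$L$-null* if all its $L$-margins vanish. Put $\chi_X(z)=\prod_{a\in X}(-1)^{z_a}$. A set $S$ is a *near-face* if $S-y\in L$ for some $y\in S$.

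An *$(X,X')$-wire* consists of a set $Z\subseteq\{0,1\}^W$, the indicator $h$ of one value of $z_X$, and the indicator $h'$ of one value of $z_{X'}$, satisfying the following.

* **(W1)** $Z$ is the zero set of a non-negative function $\Phi\in\mathcal P(K)+\mathbb Rh+\mathbb Rh'$.
* **(W2)** On $Z$ we have $h'=\sigma h+\xi$, for some $\sigma=\pm1$ and $\xi\in\mathcal P(L)$.
* **(W3)** Some $L$-null vector $g$ supported in $Z$ has margins $g_X=\pm\chi_X$ and $g_{X'}=\pm\chi_{X'}$.

The wire is *free* if $\Phi$ can be taken in $\mathcal P(K)$. The definition is symmetric in $X$ and $X'$, and complementing a coordinate turns a wire into a wire.

**Lemma 4** *Let $W=X\cup X'$ with $X,X'\notin L$, and suppose $R=X\cap X'\in L$. Suppose that every vertex of $P=X\setminus R$ is adjacent to every vertex of $Q=X'\setminus R$. Then there is an $(X,X')$-wire. If $P,Q\in K$, there is a free one.*

**Proof.** The sets $P,Q$ are non-empty. Take $h=[z_X=0]$, $h'=[z_{X'}=0]$ and
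$$\Phi=2\sum_{p\in P,\,q\in Q}z_pz_q+h+h'-[z_R=0].$$
If the sum is non-zero, then $\Phi\ge1$. Otherwise $\Phi=[z=0]$. When $P,Q\in K$, use instead
$$\Phi=2\sum_{p\in P,\,q\in Q} z_pz_q+[z_P=0]+[z_Q=0]-1.$$
In both cases $\Phi\ge0$, and $h+h'=[z_R=0]$ on its zero set $Z$. Also, $Z$ contains every point at which exactly one of $z_P,z_Q$ is zero.

The vector $g=\chi_X[z_Q=0]-\chi_{X'}[z_P=0]$ is supported on such points and has the required margins. Each of its two terms is $L$-null, because no face of $L$ contains $X$ or $X'$. □

**Lemma 5** *Let $W=W_1\cup W_2$ and $S=W_1\cap W_2$, and suppose that each face of $K$ lies in $W_1$ or $W_2$. Suppose that the restrictions to $W_1$ and $W_2$ have an $(X,S)$-wire and an $(S,X')$-wire, respectively. If one of the wires is free, or if $S$ is a near-face, then there is an $(X,X')$-wire.*

**Proof.** After complementing coordinates in the second wire, both wires use the same indicator $h_S$ on $S$. Let $c_i$ be its coefficient in $\Phi_i$. We take $Z$ to be the set of points whose restrictions lie in $Z_1$ and $Z_2$. To obtain (W1), we must eliminate $h_S$.

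Suppose that the first wire is free, with $h_S=\sigma_1h+\xi_1$ on $Z_1$. Then
$$C\Phi_1+\Phi_2-c_2(h_S-\sigma_1h-\xi_1)$$
satisfies (W1) for large $C$. The case of a free second wire is symmetric.

Suppose that $S-y\in L$. Adding a small multiple of the identity (W2) to $\Phi_i$ preserves non-negativity and the zero set, so we may assume $c_1c_2\ne0$. If $c_1c_2<0$, take $\Phi=|c_2|\Phi_1+|c_1|\Phi_2$. If $c_1c_2>0$, first complement the coordinate $y$ in the second wire. Its new indicator $\tilde h_S$ satisfies $h_S+\tilde h_S\in\mathcal P(L)$, so the same combination works.

In every case (W2) follows by substitution. For (W3), put $g(z)=g_1(z_{W_1})\,g_2(z_{W_2})\,\chi_S(z)$. Since $\chi_S^2=1$, the margin of $g$ on $W_i$ is $\pm g_i$. □

**Lemma 6** *Let $X,X'$ be near-faces. Suppose that no face of $L$, no proper subset of $X$ and no proper subset of $X'$ separates $X$ from $X'$. Then there is an $(X,X')$-wire.*

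**Proof.** We use induction on $|W|$. A *separator* will mean a set separating $X$ from $X'$. The sets $X,X'$ are inclusion-minimal separators and are not in $L$. If $X=X'$, take $Z=\{0,1\}^W$, $h=h'$ and $g=\chi_X[z_{W\setminus X}=0]$. So assume $X\ne X'$.

Any minimal separator $S$ splits the instance. Let $W_1$ consist of $S$ and the vertices reachable from $X$ without meeting $S$, and let $W_2=S\cup(W\setminus W_1)$. Then $X\subseteq W_1$, $X'\subseteq W_2$, and each face of $K$ lies in $W_1$ or $W_2$. A set separating $X$ from $S$ within $W_1$, or $S$ from $X'$ within $W_2$, is a separator. Hence both parts inherit the hypothesis on separating sets. Moreover, $W_2\ne W$ if $S\ne X$, and $W_1\ne W$ if $S\ne X'$.

**Case 1:** Some minimal separator $S\ne X,X'$ is a near-face. Apply induction to both parts and use Lemma 5.

**Case 2:** Some minimal separator has the form $S=R+w$, where $R\subseteq X$, $w\notin X$ and $R\notin L$. (The case with $X'$ in place of $X$ is symmetric.)

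Write $X=T+y$ with $T\in L$. Since $R\notin L$, we have $y\in R$. So $P=X\setminus R$ is a non-empty subset of $T$. For each $p\in P$, some path from $p$ to $X'$ avoids $X-p$, and it first meets $S$ at $w$. Take these paths up to $w$ and remove their first vertices. Their union $Y\subseteq W_1\setminus X$ is connected, contains $w$, and contains a neighbour $a(p)$ of each $p\in P$. The function
$$\Phi_1=2\sum_{\text{edges }ab\text{ in }Y}[z_a\ne z_b]+2\sum_{p\in P}z_{a(p)}(1-z_p)+\prod_{p\in P}z_p-z_w$$
is non-negative and lies in $\mathcal P(K)$. Its zero set $Z_1$ is given by $z_a=\prod_{p\in P}z_p$ for all $a\in Y$. On $Z_1$, the indicators of the all-one values of $z_X$ and $z_S$ agree.

Let $g_1$ equal $\chi_X$ on the points of $Z_1$ that vanish outside $X\cup Y$, and zero elsewhere. Its margins on $X$ and $S$ are $\chi_X$ and $\pm\chi_S$. Complementing a coordinate of $R$ negates $g_1$, so its margin vanishes on every set not containing $R$. We have obtained a free $(X,S)$-wire.

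Temporarily add $T'=S-y$ and its subsets to $L$ and $K$. The wire just constructed remains a wire, and $S$ becomes a near-face. The new faces are proper subsets of $S$, and edges inside $S$ do not affect separation of $S$ from $X'$. So induction on $W_2$ and Lemma 5 give an $(X,X')$-wire for the enlarged complexes.

On $Z_1$, each function of $z_{T'}$ agrees with a function of $z_T$. Make this replacement in (W1) and (W2), and add a large multiple of $\Phi_1$ to $\Phi$. This gives a wire for the original complexes.

**Case 3:** Neither case applies. Then the following holds, together with its counterpart for $X'$:
$$\text{a minimal separator }R'+w\text{ with }R'\subseteq X,\ w\notin X\text{ has }R'\in L\text{ and equals }X'.\tag{7}$$

**Case 3-1:** There is a vertex $w\notin X\cup X'$. We claim that deleting $w$ preserves the hypotheses. Otherwise $C+w$ is a separator for some $C$ that is a face of $L$ or a proper subset of $X$ or $X'$. A minimal separator inside $C+w$ contains $w$, so it differs from $X$ and $X'$. This either puts us in Case 1 or contradicts (7). Thus induction gives a wire on $W-w$. Extend it by leaving $z_w$ unrestricted in $Z$ and supporting $g$ on $z_w=0$.

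**Case 3-2:** $W=X\cup X'$. Define $R,P,Q$ as in Lemma 4. By minimality of $X$ and $X'$, the sets $P,Q$ are non-empty, each vertex of $P$ has a neighbour in $Q$, and each vertex of $Q$ has one in $P$. We may assume that Lemma 4 does not apply.

For an edge $pq$ with $p\in P$ and $q\in Q$, identify $p$ with $q$ and take the images of $K,L,X,X'$. If the hypotheses survive, induction gives a wire. It pulls back to a wire with $z_p=z_q$: read each term of $\Phi$ and $\xi$ from a preimage of its set of variables, and add a large multiple of $[z_p\ne z_q]$ to $\Phi$. Condition (W3) is preserved because the identification is injective on $X$ and on $X'$.

So assume that the hypotheses fail for every such edge. The offending separator contains the identified vertex, and its preimage is a separator. If it is a proper subset of the image of $X$, its preimage contains a minimal separator $R'+q$ with $R'\subseteq X$. By (7), $R\in L$ and $Q=\{q\}$, so Lemma 4 applies, contrary to assumption. The same argument covers $X'$.

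The offending separator is therefore the image of a face $F\in L$ meeting $\{p,q\}$. A minimal separator inside $F\cup\{p,q\}$ is a near-face, so it equals $X$ or $X'$. We conclude that for each edge $pq$ between $P$ and $Q$,
$$X-p+q\in L\quad\text{or}\quad X'-q+p\in L.\tag{8}$$
In particular $R\in L$, so some pair in $P\times Q$ is non-adjacent. Let $P^*$ consist of the vertices of $P$ adjacent to all of $Q$, and let $P^\circ=P\setminus P^*$. Define $Q^*,Q^\circ$ similarly. Both $P^\circ$ and $Q^\circ$ are non-empty.

If $p\in P^\circ$, the second alternative of (8) is impossible. So every neighbour of $p$ in $Q$ lies in $Q^*$, and $R\cup P^*\subseteq X-p\in L$. By symmetry, $P^*$ and $Q^*$ are both non-empty and $R\cup Q^*\in L$. There are no edges between $P^\circ$ and $Q^\circ$.

Thus $S=R\cup P^*\cup Q^*$ is a separator, and $S\notin L$. Lemma 4 gives an $(X,S)$-wire on $S\cup P^\circ$ and an $(S,X')$-wire on $S\cup Q^\circ$. Applying (8) to an edge between $P^*$ and $Q^*$ shows that $P^\circ\in L$ or $Q^\circ\in L$. Hence one of the two wires can be taken free, and Lemma 5 completes the proof. □

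We return to the complexes defined by $u$ and $v$. We write $\langle\varphi,t\rangle=\sum_z\varphi(z)t(z)$.

**Lemma 7** *There are a set $Z\subseteq\{0,1\}^W$, a function $\varphi\ge0$ on $Z$, and tables $\mu_0,\mu_1$ supported in $Z$ with the following properties.*

1. *$Z$ is the zero set of a non-negative function $\Phi\in\mathcal P(K)$.*
2. *On $Z$, the function $\varphi$ agrees with a member of $\mathcal P(L_u)$ and with a member of $\mathcal P(L_v)$. Each member of $\mathcal P(K)$ agrees on $Z$ with a member of $\mathcal P(L)+\mathbb R\varphi$.*
3. *The tables $\mu_0,\mu_1$ have the same $L$-margins, and $\langle\varphi,\mu_a\rangle=a$. No table $t$ on $Z$ with these $L$-margins has $0<\langle\varphi,t\rangle<1$.*
4. *$\mu_1(0)\ge1$ and $\varphi(0)>0$.*

**Proof.** No face of $L$ separates $A\cap W$ from $B\cap W$ in $G(K)$. In particular, neither set is in $L$. Choose minimal non-faces $X\subseteq A\cap W$ and $X'\subseteq B\cap W$ of $L$. Any $F\in L$ misses a vertex of $X$ and a vertex of $X'$, and $A\cap W$ and $B\cap W$ are cliques. So $F$ does not separate $X$ from $X'$, and Lemma 6 gives a wire.

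Since $X\in L_u$ and $X'\in L_v$, its set $Z$ has property 1. By (W3), $h$ does not agree on $Z$ with any member of $\mathcal P(L)$. Replace $Z$ by a minimal subset with these two properties. Condition (W2) persists.

Let $\Pi_Z$ be the polytope of non-negative real vectors on $Z$ with the same $L$-margins as the all-one vector on $Z$. Suppose that some $f\in\mathcal P(K)$ is not in $\mathcal P(L)+\mathbb Rh$ on $Z$. Then the map $t\mapsto(\langle h,t\rangle,\langle f,t\rangle)$ sends $\Pi_Z$ onto a two-dimensional polygon. Choose an edge on which the first coordinate varies. It is the set of minimizers of a non-trivial combination $ah+bf$.

Linear programming duality gives $\xi\in\mathcal P(L)$ such that $ah+bf-\xi$ is non-negative on $Z$ and vanishes on the support of every minimizer. Its zero set in $Z$ is a proper subset of $Z$. This subset has property 1, as we see by adding a large multiple of $\Phi$. It also supports two vectors with equal $L$-margins and different values of $\langle h,\cdot\rangle$. This contradicts minimality, so no such $f$ exists.

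Now minimize $\langle h,\cdot\rangle$ over $\Pi_Z$. Duality gives $\varphi\in h+\mathcal P(L)$ that is non-negative on $Z$ and vanishes on the support of a rational minimizer. It is not identically zero on $Z$. Scale the minimizer by a positive integer to obtain a table $\mu_0$. The same multiple of the all-one vector has the $L$-margins of $\mu_0$ and a positive value of $\langle\varphi,\cdot\rangle$. Among the tables on $Z$ with these margins, choose $\mu_1$ with least positive value, and rescale $\varphi$ so that this value is $1$.

Property 2 follows from (W2) and the non-existence of $f$. Finally, complement coordinates so that a point with $\mu_1\varphi>0$ becomes $0$. □

**Two colours.** For $z\in\{0,1,2\}^W$ and $c\in\{1,2\}$, let $z^c\in\{0,1\}^W$ mark the coordinates equal to $c$. Let $\hat Z$ consist of the points $z$ such that $z^1,z^2\in Z$ and no edge of $G(K)$ has the values $1$ and $2$ at its ends. For a table $t$ on $\hat Z$, let $t^c$ be its image under $z\mapsto z^c$.

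For $z\in\hat Z$, at most one colour occurs on each face of $K$. Hence the $K$-margins of $t^1$ and $t^2$ determine those of $t$. For the same reason, $f(z^1+z^2)=f(z^1)+f(z^2)-f(0)$ for each $f\in\mathcal P(K)$. Taking $f=\Phi$ shows that $z^1+z^2\in Z$. Taking an extension of $\varphi$ then gives
$$\varphi(z^1)+\varphi(z^2)\ge\varphi(0)\qquad(z\in\hat Z).\tag{9}$$

Let $\mu_a^{(c)}$ be $\mu_a$ with the value $1$ renamed $c$. Let $m$ be the common sum of $\mu_0$ and $\mu_1$, and let $\mathbf e$ be the unit table at $0$. We use three types of *reference blocks*:
$$\mu_a^{(1)}\ \text{(type 1)},\qquad\mu_b^{(2)}\ \text{(type 2)},\qquad\mu_a^{(1)}+\mu_b^{(2)}-\mathbf e\ \text{(joint type)},$$
where $a,b\in\{0,1\}$. Their $L$-margins depend only on the type. A joint block is non-negative whenever $(a,b)\neq(0,0)$.

For a table $t$ on $\hat Z$ with the $L$-margins of one of these types, define its *labels* by $\delta_c(t)=\langle\varphi,t^c\rangle-k_c\varphi(0)$. Here $k_c=0$ for type $c$, $k_c=m$ for type $3-c$, and $k_c=m-1$ for the joint type. The reference blocks have labels $(a,0)$, $(0,b)$ and $(a,b)$. Lemma 7(3) and inequality (9) give
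$$\delta_c(t)\in\{0\}\cup[1,\infty)\ \text{ for type }c,\qquad\delta_1(t)+\delta_2(t)\ge\varphi(0)>0\ \text{ for the joint type}.\tag{10}$$

Let $H_1,H_2$ be bipartite graphs, each having a perfect matching, whose vertices are rows and columns. An edge is *joint* if it belongs to both graphs. A vertex is *pure* if it belongs to only one. We require that

* each non-joint edge has a pure end;
* each end of a joint edge meets exactly one other edge of each $H_c$, and these edges are not joint.

A *cover* is a pair $(M_1,M_2)$ of perfect matchings of $H_1,H_2$ whose union contains every joint edge.

Given any pair of perfect matchings, put on each edge $e$ the reference block of its type, with $a=[e\in M_1]$ and $b=[e\in M_2]$. Put zero blocks on the non-edges. The $L$-margins of the blocks, the row sums and the column sums do not depend on the pair. They are non-negative, since a row or column with a joint edge has only one and also contains a copy of $\mu_1$. These data define an instance $\mathcal T(H_1,H_2)$ of polynomial size with unary margins.

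**Lemma 8** *The tables in $\mathcal T(H_1,H_2)$ are obtained, each exactly once, by choosing a cover and then choosing for each edge a table on $\hat Z$ with the $K$-margins of its reference block.*

**Proof.** Every such choice has the prescribed margins. Conversely, take $x\in\mathcal T(H_1,H_2)$. Its blocks on non-edges vanish, and only the values $0,1,2$ occur on $W$. Consider the function
$$\Phi(z^1)+\Phi(z^2)+\#\{\text{edges of }G(K)\text{ with end values }1\text{ and }2\}.$$
It is non-negative, and its total over $x$ is determined by the margins. The total for the reference blocks is zero. Hence every block of $x$ is supported in $\hat Z$.

By Lemma 7(2), the sum of $\delta_c$ along a row or column is determined by the margins. It equals $1$ at each vertex of $H_c$. In a pure row of $H_c$, the other colour occurs on no face of $L_u$, so $\delta_{3-c}=0$ in each block of that row. By (10), the labels $\delta_c$ in that row are $0$ or $1$. The same holds in pure columns.

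This covers all non-joint edges. The sums at an end of a joint edge now force its labels into $\{0,1\}$, and by (10) they are not both zero. So the labels describe a cover.

By Lemma 7(2), the labels and $L$-margins of a block $t$ determine the $K$-margins of $t^1$ and $t^2$, and hence those of $t$. Conversely, the $K$-margins determine the labels, which gives uniqueness. □

Give each table $x$ the weight $1/x!$, or give each table the weight $1$. In either case, Lemma 8 shows that the tables belonging to a cover have total weight
$$\prod_{e}\omega(\text{type of }e,\ \text{labels of }e),\tag{11}$$
where $\omega$ takes finitely many positive rational values that depend only on the model and the weighting.

**Theorem 2** *Fix a model that is not screened, and let margins be written in unary.*

*(a) Computing $\rho(\mathcal T)$ is #P-hard, and so is computing $|\mathcal T|$.*

*Suppose in addition that each short variable has at least three levels.*

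*(b) Deciding whether $\mathcal T\ne\emptyset$ is NP-complete.*

*(c) Unless NP = RP, no polynomial time algorithm generates a table within distance $1/4$ of $\psi$, even when it is given a table of $\mathcal T$. The same holds for the uniform distribution.*

**Proof.** (a) Let $H_2$ be empty, so that only the values $0$ and $1$ occur on $W$. The covers are the perfect matchings of $H_1$, and (11) gives all of them the same easily computed weight. Counting perfect matchings of a bipartite graph is #P-hard [24].

(b) A table is a certificate, so the problem is in NP. For hardness we encode satisfiability by two interacting matchings, in the spirit of Frieze [9]. Given a CNF formula, take disjoint joint edges $e=r_ec_e$, one for each occurrence of a literal, where $r_e$ is a row and $c_e$ is a column.

For each clause $C$, add to $H_2$ a new row $r_C$, a new column $c_C$, and the edges $r_Cc_e$ and $r_ec_C$ for the occurrences $e$ in $C$. The perfect matchings of $H_2$ correspond to the ways of omitting exactly one joint edge from each clause.

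For each Boolean variable, put in $H_1$ a cycle through its joint edges. Traverse positive occurrences from row to column and negative occurrences from column to row. Connect consecutive occurrences by paths of length two or three with new inner vertices. The cycle has two perfect matchings. Call the row-to-column one *true* and the other *false*.

The requirements on $H_1,H_2$ hold. A cover is exactly a truth assignment together with a choice of one true literal in each clause. Lemma 8 now proves (b).

(c) Given a 3-CNF formula, add the literal $\neg s$ to every clause, where $s$ is a new variable. Apply the construction in (b), and let $j$ be the number of joint edges. Lengthen one connecting path in the cycle of $s$ so that it has $k$ true edges whose ends are both pure. Replace each of these $k$ edges by two parallel paths of length three. This multiplies the number of covers with $s$ true by $2^k$ and leaves the number with $s$ false unchanged.

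A cover with $s$ false is immediate, so we can supply a table. There are at most $4^j$ such covers. All perfect matchings of $H_c$ have the same size, so by (11) the weights of any two covers differ by a factor $e^{O(j)}$, independently of $k$.

Take $k$ to be a sufficiently large constant multiple of $j$. If the original formula is satisfiable, the covers with $s$ true carry at least $3/4$ of the weight. A sampler with error $1/4$ then reveals a satisfying assignment with probability at least $1/2$. The assignment can be checked, so NP = RP. □

## 5 Concluding Remarks

Among hierarchical models whose short variables have at least three levels, the screened ones are exactly those with a polynomial time conditional multinomial sampler, unless NP = RP. Increasing the short sides from three to any larger constants does not move this boundary. For exact normalizing constants with unary margins, the same boundary holds with binary variables included.

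The bound of three levels in Theorem 2(b) cannot be lowered in general unless P = NP. The $2\times I\times J$ model is not screened, but its existence problem is a network flow problem.

Two questions are not settled here. The first is the complexity of approximate sampling for models that are not screened and have some binary short variables. By Lemma 8, each of them contains the problem of sampling bipartite perfect matchings. The second is whether every screened model also has a polynomial time sampler for the uniform distribution. Our algorithm relies on the gluing formula (1), which is special to the conditional multinomial distribution.
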